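\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\gain}{\mathrm{gain}}

\title{A Miss Is a Rectangle, a Graze Is a Triangle:\\
Short Proofs of the Sampling-Verification Danger Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A world model that omits a rare mode can pass a test on sampled transitions. Aguilar Mart\'in quantified this with two headline results. The \emph{danger law} gives the probability that a mode-blind model is shipped and says when the risk factorizes. The \emph{localization budget} bounds from below the volume on which two Lipschitz models disagree. We prove both at full strength, in a few lines each. Every probability in the law is the measure of one rectangle, and every boundary constant in the budget comes from one identity for the length of an interval, valid at all radii. We also reprove the unfalsifiability of entry rules by a single invariance check.

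The saving on these results is modest, because their classical one-line cores are unchanged. It is substantial on the source's longest proof, which shows that a gate tolerance $\varepsilon$ perturbs the law by $O(\varepsilon^2)$. Running the blind model in place of the truth reduces that bound to the area of a triangle. The new argument needs no regularity of the force and at least halves the constant, to a value that is optimal for time steps at most $1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{aguilar2026verified} showed that a synthesized game model can pass a sampling gate and still lose at play, and priced the failure as play cost times $(1-r)^N$, where $r$ is the rarity of the omitted rule and $N$ the size of the gate. \citet{aguilar2026omitted}, called \emph{the source} below, carried this to continuous control. The source labels no statement a theorem. We take its main theorem to be the pair of results that lead its abstract and its list of contributions: the danger law (its Propositions~1, 3 and~4) and the localization budget (its Proposition~9 and Corollaries~2 and~3).

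How much argument do these results need? Each can be read off a product set, provided the general case is computed once and the special cases are obtained by substitution. The two accompanying results on reset modes shorten for another reason: neither requires following the true dynamics through its resets.

The contributions are four proofs.
\begin{enumerate}
\item \textbf{The danger law from one rectangle} (Section~\ref{sec:law}). One identity, evaluated at three events, gives the gate-miss probability, the sum of exponents and the total probability of shipping a blind model. The source conditions separately on whether the training sample saw the mode.
\item \textbf{The budget from one interval} (Section~\ref{sec:budget}). One identity covers interior points, faces, corners and unbounded coordinates. It replaces the source's case analysis, repairs a step in it, and removes its restriction on the radius.
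\item \textbf{Entry rules from one invariant set} (Section~\ref{sec:freeze}). This replaces the three inductions and the play-cost coupling bound behind the source's Proposition~7.
\item \textbf{The tolerance from one triangle} (Section~\ref{sec:tolerance}). We prove both halves of the source's Proposition~11 without its decomposition of the clamped law, its Jacobian identity or its change of variables.
\end{enumerate}

The scope is mathematical, and the source's experiments are not revisited. No proof below invokes a result of the source, or anything beyond elementary measure theory. Section~\ref{sec:limitations} says which steps we could not simplify.

\section{The setting}
\label{sec:setting}

A model is a map from a Borel set $\Omega=S\times A\subseteq\mathbb R^n$ of state--action pairs to next states in $\mathbb R^d$, with $n=d+m$. The truth is $f$ and a candidate is $\hat f$. All norms are sup-norms, $B(z,s)$ is the open ball, and all maps and events are measurable. A \textbf{gate} at tolerance $\varepsilon\geq0$ draws i.i.d.\ rollouts of the truth and accepts $\hat f$ if $\|f-\hat f\|\leq\varepsilon$ on all their transitions.

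A \textbf{pipeline} builds $\hat f$ from a sample of $N_\tr$ i.i.d.\ rollouts and from its own random choices. We call these two inputs together the \emph{training data}. Write $G$ for the event that $\hat f$ is accepted and $X$ for its \textbf{play cost}: the normalized expected return that a planner loses by consulting $\hat f$ instead of $f$. A planner is a deterministic function of a seed, its observations and its model's answers. The \textbf{danger} is $\mathcal D=\E[X\mathbf 1_G]$.

Fix a set $R$ of critical rollouts, of probability $r$. A \textbf{held-out gate} uses $N_\g$ rollouts independent of the training data. Let $M_\tr$ and $M_\g$ be the events that the training sample and the gate sample contain no rollout of $R$. Let $\mathsf{Blind}$ be the event, determined by the training data, that $\hat f$ omits the mode. We use $0^0=1$.

\section{Theory: one rectangle, one interval, one invariant set}
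\label{sec:theory}

\subsection{The danger law: a miss is a rectangle}
\label{sec:law}

\begin{proposition}[the danger law]
\label{prop:law}
\textbf{(a)} $N$ i.i.d.\ rollouts all miss $R$ with probability $(1-r)^N$.

\textbf{(b)} For a held-out gate, suppose that (i) $M_\tr\subseteq\mathsf{Blind}$ and (ii) a blind model is accepted exactly when $M_\g$ occurs. Then
\begin{align*}
 P(M_\tr\cap G)&=(1-r)^{N_\tr+N_\g},\\
 P(\mathsf{Blind}\cap G)&=(1-r)^{N_\tr+N_\g}+P(\mathsf{Blind}\setminus M_\tr)\,(1-r)^{N_\g}.
\end{align*}
So for $r<1$ the two are equal if and only if $\mathsf{Blind}=M_\tr$ almost surely.

\textbf{(c)} For any gate, let $X$ be integrable and $P(G)>0$. Then
\[
 \mathcal D=\E[X\mid G]\,P(G)=\E[X]\,P(G)+\Cov(X,\mathbf 1_G).
\]
So $\mathcal D=\E[X]P(G)$ if and only if the covariance vanishes, as it does when $X$ is constant or independent of $G$. If $c_-\leq X\leq c_+$ almost surely on $G$, then $c_-P(G)\leq\mathcal D\leq c_+P(G)$, with equality at the corresponding end when $X=c_\pm$ on $G$.
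\end{proposition}

\begin{proof}
If the event $H$ is determined by the training data, then $H\cap M_\g$ is the rectangle $H\times(R^c)^{N_\g}$ in a product space, so
\begin{equation}
\label{eq:rect}
 P(H\cap M_\g)=P(H)\,(1-r)^{N_\g}.
\end{equation}
Taking $H$ to be the sure event gives (a). For $H\subseteq\mathsf{Blind}$, hypothesis (ii) lets us replace $M_\g$ by $G$ in \eqref{eq:rect}. Part (b) is then the two cases $H=M_\tr$ and $H=\mathsf{Blind}$, whose probabilities are $(1-r)^{N_\tr}$ and $(1-r)^{N_\tr}+P(\mathsf{Blind}\setminus M_\tr)$ by (a) and (i). The equalities in (c) are the definitions of conditional mean and covariance, and the bounds are $c_-\leq\E[X\mid G]\leq c_+$.
\end{proof}

A cost that is constant only on $G$ need not be uncorrelated with $G$. The source's example is $X=\mathbf 1_G$, whose covariance $P(G)(1-P(G))$ is positive whenever $0<P(G)<1$.

\subsection{The localization budget: a clipped ball is a product of intervals}
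\label{sec:budget}

\begin{definition}[interior-volume constant]
The domain $\Omega$ has \emph{interior-volume constant} $\kappa>0$ \emph{at scale} $s_0$ if $\vol(B(z,s)\cap\Omega)\geq\kappa(2s)^n$ for all $z\in\Omega$ and $0<s\leq s_0$.
\end{definition}

\begin{proposition}[the localization budget]
\label{prop:budget}
Let $f,\hat f$ be $L$-Lipschitz and put $e(z)=\|f(z)-\hat f(z)\|$. Suppose $e(z_0)=\eta>\varepsilon$. Write $E_\varepsilon=\{e>\varepsilon\}$ and $\rho=(\eta-\varepsilon)/(2L)$, with $\rho=\infty$ if $L=0$.

\textbf{(a)} $E_\varepsilon$ contains $B(z_0,\rho)\cap\Omega$, and so has at least its volume.

\textbf{(b)} Let $L>0$. Suppose that $\Omega$ has interior-volume constant $\kappa$ at a scale $s_0\geq\rho$, or that $B(z_0,\rho)\subseteq\Omega$ and $\kappa=1$. Then
\[
 \vol(E_\varepsilon)\geq\kappa\Bigl(\frac{\eta-\varepsilon}{L}\Bigr)^n,
 \qquad\text{so}\qquad
 \vol(E_\varepsilon)\leq V\ \Longrightarrow\ L\geq(\eta-\varepsilon)\Bigl(\frac\kappa V\Bigr)^{1/n}.
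\]

\textbf{(c)} Let $\Omega$ be a product of intervals of lengths $\ell_i\in(0,\infty]$. For $z\in\Omega$ and $0<s<\infty$, let $K$ be the set of coordinates in which $z$ is at distance less than $s$ from an endpoint, and let $k=|K|$. Then
\[
 \vol(B(z,s)\cap\Omega)\geq(2s)^{n-k}\prod_{i\in K}\min(s,\ell_i),
\]
with equality at a corner. For $s\leq\min_i\ell_i$ the right side is $2^{-k}(2s)^n$. A box therefore has interior-volume constant $2^{-n}$ at scale $\min_i\ell_i$, attained at a corner.
\end{proposition}

\begin{proof}
If $z\in\Omega\setminus E_\varepsilon$, then $0<\eta-\varepsilon\leq e(z_0)-e(z)\leq2L\|z-z_0\|$, so $z\notin B(z_0,\rho)$. This is (a), and (b) follows because $2\rho=(\eta-\varepsilon)/L$.

In (c) the clipped ball is a product of intervals. If $z_i$ is at distances $\alpha,\beta\in[0,\infty]$ from the two ends of its range, the $i$th factor has length
\begin{equation}
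\label{eq:interval}
 \min(s,\alpha)+\min(s,\beta)=\min(2s,\ s+\alpha,\ s+\beta,\ \ell_i).
\end{equation}
This is at least $\min(s,\ell_i)$, with equality at an endpoint, and it equals $2s$ for $i\notin K$. Multiply over $i$.
\end{proof}

\begin{remark}[a repaired step, and an extremal pair]
The source bounds a clipped factor by finding length $s$ on one side of $z_i$. That is impossible at the midpoint of an interval of length $s$. The bound itself is correct, and \eqref{eq:interval} proves it by counting both sides. Part (a) cannot be improved on any domain: if $u$ is a unit vector and $f(z)=-\hat f(z)=\max(0,\ \eta/2-L\|z-z_0\|)\,u$, then $E_\varepsilon=B(z_0,\rho)\cap\Omega$.
\end{remark}

\subsection{Freeze semantics: the two models restrict to the same system}
\label{sec:freeze}

Let $\Phi$ be the one-step map without the mode and $Q$ a set of positions. Under freeze semantics, $f(s,a)=(\pos(s),0)$ if $\pos(\Phi(s,a))\in Q$, and $f(s,a)=\Phi(s,a)$ otherwise. Put $Z=\{s:\pos(s)\notin Q\}$.

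\begin{proposition}[entry rules are unfalsifiable and harmless]
\label{prop:freeze}
Suppose episodes start in $Z$ and $\hat f=f$ on $Z\times A$, as happens when $\hat f$ uses a freezing predicate that is correct on $Z\times A$. Then every rollout stays in $Z$, and no sample distinguishes $\hat f$ from $f$, whatever its policy, size or tolerance. A planner that rolls $\hat f$ forward from reachable states never queries $\{f\neq\hat f\}$, and its play cost is zero.
\end{proposition}

\begin{proof}
On $Z\times A$ both branches of $f$ return a position outside $Q$. So $f$ and $\hat f$ restrict to one and the same map $Z\times A\to Z$. Rollouts, real or imagined, only iterate that map. The gate thus sees no error, and for each seed the planner receives the same answers from both models and earns the same return.
\end{proof}

\section{The tolerance: a graze is a triangle}
\label{sec:tolerance}

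At a positive tolerance, hypothesis (ii) of Proposition~\ref{prop:law} can fail, since a rollout may touch a wall too gently for the gate to notice. This section bounds the probability of such a graze.

\paragraph{The plant.} The state is $(x,v)\in\mathbb R^2$, the time step is $h>0$, and the blind model is
\[
 v'=v+\bigl(\gain\cdot a+F(x,v)\bigr)h,\qquad x'=x+hv',
\]
with $\gain>0$ and $F$ Borel. The truth is the same except at a \emph{contact}, $x'\geq w$, where it returns $(w,0)$. A rollout has $T\geq1$ transitions. Its actions are i.i.d.\ uniform on $[-a_{\max},a_{\max}]$ and independent of the initial state. The initial position lies below $w$ and has density at most $M_0$. Put
\[
 c(x,v)=x+hv+h^2F(x,v),\qquad \sigma=\gain\,h^2a_{\max},\qquad b=\frac1{2\sigma}.
\]
We use only this property of the plant:
\begin{equation}
\label{eq:uniform}
 \text{given the past, $x'$ is uniform on $[c(x,v)-\sigma,\ c(x,v)+\sigma]$, and $v'=(x'-x)/h$.}
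\end{equation}

The blind model's error is $\max(x'-w,|v'|)$ at a contact and zero elsewhere. Let $W$ be its largest error along a rollout. A first contact has $x<w\leq x'$, hence $v'>0$, so the probability of a contact is $r=P(W>0)$. The probability that a rollout refutes the blind model is $r_\varepsilon=P(W>\varepsilon)$.

\begin{proposition}[a quadratic rate, and no threshold]
\label{prop:rate}
\textbf{(a)} For every $\varepsilon>0$,
\[
 r-r_\varepsilon=P(0<W\leq\varepsilon)\leq C_*\,\varepsilon^2,
 \qquad C_*=\frac{M_0+(T-1)b}{4\,\gain\,a_{\max}}.
\]

\textbf{(b)} Let $F$ be continuous at a point $(w,v^*)$ with $|v^*+hF(w,v^*)|<\gain\,h\,a_{\max}$. Suppose that for every $\delta>0$ the following event $A_\delta$ has positive probability: the first $T-1$ transitions have no contact and end within $\delta$ of $(w,v^*)$. Then $P(0<W\leq\varepsilon)>0$ for every $\varepsilon>0$.
\end{proposition}

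\begin{proof}
(a) Run the \emph{blind} model from the same initial state with the same actions, and call its positions $y_0,\dots,y_T$. It follows the truth until the first contact. If $0<W\leq\varepsilon$, that contact has $v'\leq\varepsilon$, so some pair $(y_t,y_{t+1})$ with $t<T$ lies in the triangle
\[
 \Delta=\{(y,y'):\ y<w\leq y'\leq y+\varepsilon h\},
\]
of area $(\varepsilon h)^2/2$. By \eqref{eq:uniform} the pair has density at most $M_0b$ for $t=0$ and at most $b^2$ for $t\geq1$. Summing over $t$ gives $(M_0+(T-1)b)\,b\,(\varepsilon h)^2/2=C_*\varepsilon^2$.

(b) The inequality on $v^*$ says $|c(w,v^*)-w|<\sigma$. Choose $0<\delta\leq\min(\varepsilon,\varepsilon h/2)$ such that $|c-w|<\sigma$ within distance $\delta$ of $(w,v^*)$. For every history in $A_\delta$, the last landing $x'$ is then uniform on an interval with $w$ in its interior, so it falls in $(w,w+\delta)$ with positive probability. In that case it is the only contact, and $0<W\leq\max(\delta,2\delta/h)\leq\varepsilon$.
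\end{proof}

This contains the source's Proposition~11. There $F$ is $C^1$ and the constant is
\[
 C=\frac{T\max(M_0,b)}{2\,\gain\,a_{\max}}\ \geq\ 2C_*.
\]
For (b) the source assumes $T\geq3$ and asks for a set of early histories of positive probability, and a nonempty open rectangle of values of the next two actions, that together force $A_\delta$. Those actions are independent of the history, so that assumption implies $P(A_\delta)>0$. On the source's cart ($T=80$, $h=0.1$, $\gain=3$, $a_{\max}=M_0=1$) the constant falls from about $222$ to about $110$.

\begin{corollary}[the danger law at a positive tolerance]
\label{cor:tolerance}
The blind model passes a gate of $N$ rollouts with probability between $(1-r)^N$ and $(1-r)^N+NC_*\varepsilon^2$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:law}(a) the probability is $(1-r_\varepsilon)^N$, and $u\mapsto u^N$ is nondecreasing and $N$-Lipschitz on $[0,1]$.
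\end{proof}

\begin{proposition}[the constant is optimal]
\label{prop:sharp}
Fix $T$, $M_0$, $\gain$, $a_{\max}$ and $h\leq1$. No constant smaller than $C_*$ makes Proposition~\ref{prop:rate}(a) true for all admissible initial laws and all affine $F$.
\end{proposition}

\begin{proof}
Fix $p\in(0,1)$ and choose the affine $F$ for which $c$ is the constant $w-\sigma+2\sigma p$. The landings $y_1,\dots,y_T$ then depend only on the actions, whatever resets occur. They are i.i.d.\ uniform, and each reaches $w$ with probability $p$. Take $y_0$ uniform on $(w-1/M_0,w)$.

For small $\varepsilon$, the density bounds used in the proof of Proposition~\ref{prop:rate}(a) are equalities throughout $\Delta$. For each $t<T$, consider the event that $(y_t,y_{t+1})\in\Delta$ and no other landing reaches $w$. These events are disjoint, and the $t$th has probability at least $(1-p)^{T-1}P((y_t,y_{t+1})\in\Delta)$. Each implies $0<W\leq\max(\varepsilon h,\varepsilon)=\varepsilon$. Hence $r-r_\varepsilon\geq(1-p)^{T-1}C_*\varepsilon^2$, and $p$ is arbitrary.
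\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Code world models.} Propositions~\ref{prop:law}--\ref{prop:rate} are results of \citet{aguilar2026omitted}, apart from the unrestricted radius in Proposition~\ref{prop:budget}(c) and the weaker hypotheses and smaller constant in Proposition~\ref{prop:rate}. Three ideas in our proofs are also the source's: factoring the clipped ball by coordinates, seeing a graze as two simultaneous constraints of size $\varepsilon$, and placing the gentle contact at the last step. The gate-miss formula for code models is Proposition~1 of \citet{aguilar2026verified}. The sequel \citep{aguilar2026enclosed} develops the view that a gate certifies a model only on the reachable set, and Proposition~\ref{prop:freeze} is an instance of that view.

\paragraph{Random search and consistent learners.} The miss probability $(1-r)^N$ is classical. It underlies pure random search \citep{brooks1958} and the bound on the chance that a bad hypothesis fits a sample \citep{blumer1987}. Identity~\eqref{eq:rect} is the same computation with one further independent factor.

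\paragraph{Lipschitz optimization.} The inequality behind Proposition~\ref{prop:budget}(a) is the cone bound of \citet{piyavskii1972} and \citet{shubert1972}. Turning it into a volume bound is standard. For convex domains, see \citet{zabinsky1992} and \citet[Lemma~29 and Proposition~30]{malherbe2017}. For cubes, \citet[Appendix~A, Lemma~1]{ahmed2018} state the same order of magnitude as the budget, without its constant.

\paragraph{Level crossings and coupling.} Bounding a first passage by the expected number of upcrossings goes back to the method of \citet{rice1945}, surveyed by \citet{kratz2006}. Rice's formula weights a crossing by its speed, and the area of $\Delta$ is the discrete counterpart of $\int_0^\varepsilon v\,dv$. Replacing a process by a simpler one that agrees with it until a bad event is also a standard device, known in cryptography as ``identical until bad'' \citep{bellare2006}. The source uses it for its play-cost bound. Our step is to use it for the tolerance bound, where it removes the clamp from the calculation.

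\section{Limitations}
\label{sec:limitations}

\paragraph{The one-line cores are not simplified.} Propositions~\ref{prop:law}(a), \ref{prop:law}(c) and~\ref{prop:budget}(a)--(b) follow from independence, two definitions and the triangle inequality. Our proofs of these clauses are the known ones, and we have found nothing simpler. Within the headline results, the simplification is confined to the two-sample law and the boundary constants. The largest saving is in Proposition~\ref{prop:rate}, which the source presents as a supporting result.

\paragraph{Rollouts start below the wall.} The source's Proposition~11 leaves this hypothesis implicit. Its proof uses it, and the statement needs it. Take $T=1$, $F=0$, $v_0=0$ and $x_0$ uniform on $(w-\sigma,w+\sigma)$. For small $\varepsilon$, the event $\{|v'|\leq\varepsilon,\ 0<x'-w\leq\varepsilon\}$ has probability $b\varepsilon^2/(\gain\,h\,a_{\max})$, which exceeds $C\varepsilon^2$ when $h<2$.

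\paragraph{Optimality is over the family of plants.} Proposition~\ref{prop:sharp} uses a force that returns the mover to the vicinity of the wall at every step. It does not say that $C_*$ is tight for the cart or the pendulum.

\section{Conclusion}
\label{sec:conclusion}

The probabilities in the danger law are instances of \eqref{eq:rect}, and the box constants in the localization budget are instances of \eqref{eq:interval}. The reset modes add little work. A freeze leaves invariant a set on which the two models coincide. A clamp changes nothing before the first contact, so the effect of the tolerance can be bounded in the model that has no clamp, and doing so gives the optimal constant for time steps at most $1$.

\end{document}
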